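\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem*{Theo}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dx}{{d_{\cX}}}
\newcommand{\dy}{{d_{\cY}}}

\begin{document}
\begin{frontmatter}

\title{\textbf{Constructing Universal Neural Operators on Riemannian Manifolds from One Finite Cover}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Operator learning rests on theorems which guarantee that a finite network can approximate a map between function spaces. Chen et al.\ gave such a theorem for their Neural Operator on Riemannian Manifolds (NORM), which places a network between a Laplacian encoder and a Laplacian decoder. Existing proofs first reduce the operator to finite dimensions, using uniform convergence of projections on compact sets, and then obtain the network from a second approximation theorem. Here, we write the network down directly from one finite cover of the input set. If the centres of the cover are finite eigenfunction expansions, the differences of the squared distances to them are affine functions of the encoded input. Running maxima of these functions give a partition of unity that a ReLU network computes exactly, and the theorem follows from the convexity of a ball. The proof has no truncation estimate and, for ReLU networks, uses no earlier approximation theorem. One further line covers every universal class of networks.
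\end{abstract}

\begin{keyword}
Neural operator, Universal approximation, Partition of unity, Riemannian manifold
\end{keyword}

\end{frontmatter}

\section{Introduction}

Many computations in science and engineering take one field on a curved surface or solid and return another. A neural operator replaces such a computation by a trained model, and the first theoretical question is whether the model is able to represent the required map. For the Neural Operator on Riemannian Manifolds (NORM), Chen et al.\ \cite{norm} answered this with a universal approximation theorem: a single block, acting on finitely many coefficients in the eigenbasis of the Laplace--Beltrami operator (LBO), approximates any Lipschitz operator uniformly on a compact set.

Theorems of this type go back to Chen and Chen \cite{chenchen}. For encoder--decoder models, the usual proof truncates the input and the output, bounds both truncation errors, and passes the reduced map to a Euclidean approximation theorem such as \cite{leshno}. This is the route of \cite{norm}; see also \cite{pca,kovachki,liushen}. The result is known for continuous operators between separable Hilbert spaces (\cite[Theorem 3.1]{ssz}, \cite[Theorem 6.2]{swz}) and in wider settings \cite{gf}. A second route, descending from Leray and Schauder \cite{ls}, uses a partition of unity on a finite cover. It appears in Zappala \cite{zappala}, Oliveira and Pestov \cite{op}, and Krylov and Penkin \cite{kp}. The last two are the closest to this note. Both still need a projection estimate to reach finitely many coordinates, and they arrive at a continuous Euclidean map that has yet to be approximated by a network.

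This note chooses the partition of unity so that it factors exactly through the encoder and is already a ReLU network, which removes both of those stages. The devices used are individually familiar. The cancellation of the quadratic term when squared distances are compared underlies nearest-neighbour networks \cite{wuxiu}, their soft ReLU version \cite{rvn}, and interpolation by differences of max-affine functions \cite{dc}. Soft selection among affine scores is used for attention models in \cite{attention}. Our weights are the analogue, for maxima, of the classical telescoping products in \cite[Theorem 2.13]{rudin}. The contribution is the proof obtained by applying these devices in the function space itself, with finite eigenfunction expansions as centres. It is given in full in Sections \ref{sec:weights}--\ref{sec:theorem}.

\section{Neural operator from a finite cover}

\subsection{Problem definition}

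Let $\cX$ and $\cY$ be Riemannian manifolds, and put $\cA=L^2(\cX;\R)$ and $\cU=L^2(\cY;\R)$, with norms written $\|\cdot\|$. As in \cite{norm}, the setting is that the LBO eigenfunctions $\phi_{\cX,k}$ and $\phi_{\cY,k}$ form orthonormal bases of $\cA$ and $\cU$. Their finite linear combinations, which we call \emph{finite expansions}, are therefore dense. A NORM block is a map $\cN=\cD\circ\cR\circ\cE$, where $\cR:\R^{\dx}\to\R^{\dy}$ is a neural network and
\[
\cE(a)=\bigl(\langle a,\phi_{\cX,k}\rangle\bigr)_{k=1}^{\dx},
\qquad
\cD(\beta)=\sum_{k=1}^{\dy}\beta_k\,\phi_{\cY,k}.
\]

A \emph{ReLU network} is a composition of affine maps alternating with the coordinatewise map $t\mapsto t_+=\max(t,0)$. A class of networks is \emph{universal} if its members approximate every continuous map between Euclidean spaces uniformly on any given compact set. The theorem of \cite{norm} assumes that $\cR$ is drawn from such a class.

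\subsection{Constructing weights using running maxima}\label{sec:weights}

Given real numbers $s_1,\dots,s_n$, define
\begin{equation}\label{eq:max}
m_0=\max_j s_j-1,\qquad m_i=\max(m_{i-1},s_i),\qquad w_i=m_i-m_{i-1}\qquad(1\le i\le n).
\end{equation}
The sequence $m_i$ is nondecreasing and ends at $m_n=m_0+1$. It rises at step $i$ only if $s_i>m_{i-1}\ge m_0$. Hence
\begin{equation}\label{eq:weights}
w_i\ge0,\qquad \sum_{i=1}^n w_i=1,\qquad w_i>0\ \Longrightarrow\ s_i>\max_j s_j-1.
\end{equation}

\subsection{Framework of the approximator}\label{sec:network}

Let $\delta>0$, and let $p_1,\dots,p_n\in\cA$ and $q_1,\dots,q_n\in\cU$ be finite expansions. Take $\dx$ and $\dy$ large enough to include every eigenfunction that occurs in them, and write $q_i=\cD(b_i)$ with $b_i\in\R^{\dy}$. For $z\in\R^{\dx}$, set
\begin{equation}\label{eq:network}
s_i(z)=\frac{2\,z\cdot\cE(p_i)-\|p_i\|^2}{\delta^2},
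\qquad
\cR_0(z)=\sum_{i=1}^n w_i(z)\,b_i,
\end{equation}
where the $w_i(z)$ are obtained from the $s_i(z)$ by \eqref{eq:max}. The map $\cR_0$ is built from affine maps and finitely many maxima of two numbers. It is thus a ReLU network, since $\max(x,y)=x+(y-x)_+$ and the identity $x=x_+-(-x)_+$ carries any value to the next layer. Put $\cN_0=\cD\circ\cR_0\circ\cE$.

For every $a\in\cA$ we have $\cE(a)\cdot\cE(p_i)=\langle a,p_i\rangle$, because $p_i$ involves only the first $\dx$ eigenfunctions. Therefore
\[
s_i(\cE(a))=\frac{\|a\|^2-\|a-p_i\|^2}{\delta^2}.
\]
The term $\|a\|^2$ is the same for all $i$, and $\cD$ is linear, so \eqref{eq:weights} gives:
\begin{equation}\label{eq:key}
\begin{gathered}
\cN_0(a)\text{ is a convex combination of those }q_i\text{ for which}\\
\|a-p_i\|^2<\min_j\|a-p_j\|^2+\delta^2.
\end{gathered}
\end{equation}

\subsection{Universal approximation of the block}\label{sec:theorem}

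\begin{Theo}
\textbf{Universality of one NORM block.}
Suppose that $\cG:\cA\to\cU$ is Lipschitz, $K\subset\cA$ is compact and $\epsilon>0$. Then there are $\dx$, $\dy$ and a ReLU network $\cR$ for which $\cN=\cD\circ\cR\circ\cE$ satisfies
\[
\sup_{a\in K}\|\cG(a)-\cN(a)\|\le\epsilon.
\]
The network $\cR$ can instead be taken from any prescribed universal class.
\end{Theo}

\begin{proof}[Proof of Theorem]
Let $M$ be a Lipschitz constant of $\cG$, and put $\delta=\epsilon/(2M+2)$.

\textbf{Step 1: Choosing the cover.}
The open $\delta$-balls centred at finite expansions cover $\cA$. Finitely many of them, with centres $p_1,\dots,p_n$, cover $K$. Choose finite expansions $q_i$ with $\|\cG(p_i)-q_i\|\le\delta$, and form $\cR_0$ and $\cN_0$ as above.

\textbf{Step 2: Bounding the error.}
Let $a\in K$. Each index $i$ in \eqref{eq:key} has $\|a-p_i\|^2<2\delta^2$, so
\[
\|\cG(a)-q_i\|\le M\|a-p_i\|+\delta\le(2M+1)\delta=\epsilon-\delta.
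\]
Balls are convex, so $\|\cG(a)-\cN_0(a)\|\le\epsilon-\delta$. This proves the first assertion with $\cR=\cR_0$.

For a prescribed universal class, take a member $\cR$ within $\delta$ of $\cR_0$ on the compact set $\cE(K)$; since $\cD$ is an isometry, the error grows by at most $\delta$.
\end{proof}

\section{Results}

The proof of the theorem is complete. This section records two by-products of the construction and then compares it with earlier arguments.

\subsection{Size of the network (Case 1)}

The network $\cR_0$ consists of $n$ affine scores, $2n-1$ maxima of two numbers, and an affine output layer. For nonempty $K$, one may take $n$ to be the least number of open $\delta$-balls in $\cA$ that cover $K$. Indeed, for such a cover the distance to the nearest centre attains a maximum smaller than $\delta$ on $K$, so the centres can be moved slightly to finite expansions. The values of $\cG$ enter only through the output vectors $b_i$. The same encoder and hidden layers therefore serve all $M$-Lipschitz operators on $K$ at accuracy $\epsilon$.

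\subsection{Continuous operators (Case 2)}

The construction also recovers the stronger form of universality in \cite{ssz,gf}, where $\cG$ is only continuous and one sequence of blocks works on all compact sets. Fix a dense sequence $p_1,p_2,\dots$ of finite expansions. For $n\ge1$, let $\cN_n$ be the block of Section \ref{sec:network} with $\delta=1/n$, centres $p_1,\dots,p_n$, and each $q_i$ within $1/n$ of $\cG(p_i)$.

Suppose that $n_k\to\infty$ and $a_k\to a$. Then $\min_{j\le n_k}\|a_k-p_j\|\to0$, so the centres selected by \eqref{eq:key} for $\cN_{n_k}(a_k)$ lie in balls about $a$ whose radii tend to zero. By continuity of $\cG$ at $a$, both $\cN_{n_k}(a_k)$ and $\cG(a_k)$ tend to $\cG(a)$. A failure of uniform convergence on a compact set would supply such sequences with $\|\cG(a_k)-\cN_{n_k}(a_k)\|$ bounded away from zero. Hence $\cN_n\to\cG$ uniformly on every compact set. For another universal class, approximate the $n$th network within $1/n$ on the closed ball of radius $n$.

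\subsection{Analysis}

The shortest earlier proof that we know is the truncation argument. If $P$ and $Q$ are the orthogonal projections onto the retained input and output eigenfunctions, it can be condensed to
\begin{equation}\label{eq:old}
\|\cG(a)-\cN(a)\|\le M\|a-Pa\|+\|\cG(a)-Q\cG(a)\|
+\bigl|(\cD^*\circ\cG\circ\cE^*-\cR)(\cE(a))\bigr|.
\end{equation}
This inequality is brief, but each term is handled by a separate result. The first two need the lemma that the projections converge uniformly on compact sets, applied to $K$ and to $\cG(K)$. (In \cite{norm} they are treated with a gradient bound, which requires more than $L^2$ regularity; the lemma repairs that step.) The third needs a Euclidean approximation theorem before any concrete network is obtained.

The standard proof of the projection lemma starts from a finite net and approximates its points by finite expansions \cite[Theorem 2.9]{op}. Step 1 makes essentially that choice, and \eqref{eq:network} turns it straight into the network. The discarded coefficients of $a$ need no estimate, because they contribute equally to all the squared distances $\|a-p_i\|^2$. On the output side, only the $n$ vectors $\cG(p_i)$ are approximated. Table \ref{tab:comparison} lists what each proof uses.

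\begin{table}[h]
\centering\small
\caption{Ingredients beyond density, compactness and elementary norm calculations. The results of \cite{op,kp} concern continuous maps and have different architectures and generality.}\label{tab:comparison}
\renewcommand\arraystretch{1.25}
\begin{tabular}{p{0.22\textwidth}p{0.37\textwidth}p{0.31\textwidth}}
\toprule
\textbf{Proof} & \textbf{Reduction to finite dimensions} & \textbf{Source of the network}\\
\midrule
Chen et al.\ \cite{norm} & LBO projection bound, growth of eigenvalues & Euclidean universality and a non-Euclidean transfer theorem\\
Truncation, as in \eqref{eq:old} & Projection lemma on $K$ and on $\cG(K)$ & Euclidean universality\\
Oliveira--Pestov \cite{op} & Partition-of-unity theorem, Kat\v{e}tov extension, projection lemma & Stops at a continuous map\\
Krylov--Penkin \cite{kp} & Projection estimate, partition-of-unity theorem (twice) & Stone--Weierstrass theorem\\
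This note & Expansion of $\|a-p_i\|^2$ & Formulas \eqref{eq:max} and \eqref{eq:network}\\
\bottomrule
\end{tabular}
\end{table}

For an abstract class of networks, universality is the only information available, so every proof must invoke it. Here that happens in the last sentence of the proof, and the saving is the truncation analysis. For ReLU networks the Euclidean theorem is saved as well. In fact, Case 2 applied to finite-dimensional $\cA$ and $\cU$ proves that ReLU networks form a universal class.

\section{Discussion}

We have derived the universal approximation theorem for NORM from one finite cover, the expansion of a square and a telescoping sum. The geometry enters only through the completeness of the eigenfunctions. This is the standing assumption of \cite{norm}, and it holds, for example, on compact manifolds, with Dirichlet or Neumann conditions if there is a boundary. The proof applies unchanged to any orthonormal bases of real separable Hilbert spaces, including Fourier bases and bases of vector-valued fields.

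The construction is meant to explain universality and makes no claim of efficiency. The covering number $n$ can be very large, and the depth of $\cR_0$ as written grows linearly with $n$. Networks with one hidden layer and a continuous nonpolynomial activation are covered by the second assertion of the theorem, their universality being the result of \cite{leshno}.

\end{document}
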